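# The Optimal Expressivity Floor for Prompt-Conditioned Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model cannot resolve distinctions between tasks that its prompt fails to convey. Mguni, Ma and Wang proved that if $K$ equally likely tasks are pairwise $\delta$-separated and the prompt carries at most $B$ nats, then the Kullback–Leibler risk is at least $\delta[1-(B+\log 2)/\log K]_+$. We study the best floor that follows from $K$, $B$ and $\delta$. For unrestricted solvers, separation means Jensen–Shannon separation, and our main result is the floor

$$\Big(1-\frac{B}{\log K}\Big)\log\frac Ks,\qquad s=1+(K-1)\Big(1-\frac{\delta}{\log 2}\Big).$$

For fixed $\delta<\log2$ and large $K$, it holds at every capacity outside a polynomially small window below $\log K$. Such a window must be excluded. The floor is attained when $s$ is an integer and is within $O(K^{-2})$ of optimal otherwise. As $K\to\infty$, it exceeds the earlier floor by a factor of at least $1/\log 2$, and this factor is unbounded as $\delta\to\log 2$. The proof rests on a sharp inequality between mutual information and pairwise Jensen–Shannon divergences. We also find the optimal floor, for all $K\ge3$, $B$ and $\delta$, when separation is assumed only relative to a restricted solver class.

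## 1 Introduction

A User of a large language model knows which task is intended, while the System sees only a description of it. Mguni, Ma and Wang [MMW26] model this interaction as a channel from a latent task $\Theta$ to a representation $Z$, on which a Base Solver conditions its prediction. Their Theorem 1 concerns a packing of $K$ equally likely, pairwise $\delta$-separated tasks of total probability $\alpha$. If the channel carries at most $B$ nats about the packing, it gives

$$R_{\rm usr}\ \ge\ \alpha\delta\Big[1-\frac{B+\log 2}{\log K}\Big]_+ .\tag{1}$$

The argument charges $\delta$ for each misidentified task and applies Fano's inequality. This leaves out part of the cost. The number $\delta$ measures a compromise between two tasks, whereas a Solver with little information must compromise between many. We determine that larger cost, and the task families for which it is smallest.

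> **Example 1: Producing a shortlist.** Let $K$ be odd. Under task $i$, the ideal response is a uniformly random list of $(K+1)/2$ candidates out of $K$ that includes candidate $i$. Any two tasks have Jensen–Shannon divergence $\frac12\log 2$, so (1) with $\alpha=1$ certifies at most $\frac12(1-B/\log K)$ bits of risk. An interface that reveals the task with probability $B/\log K$, and otherwise reveals nothing, achieves $(1-B/\log K)\log_2\frac{2K}{K+1}$ bits, almost twice as much. Theorem 1 shows that this second value is optimal. For $K\ge 2^{128}$ and $B\le0.999\log K$, no interface does better on this or any other task family with the same separation.

## 2 Main Results

**The floor for unrestricted solvers.** Theorem 1 identifies the optimal floor when model scaling is unlimited. The optimisation ranges over task families, output spaces, interfaces and solvers, with no symmetry assumed. Theorem 2 shows that the same formula is a lower bound for all parameters after adding less than $1.37$ nats to $B$. It also gives the exact floor at $B=0$ for every $K$ and $\delta$.

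**The floor for restricted solvers.** Theorem 3 uses exactly the separation hypothesis of [MMW26], which may depend on the solver class. It gives the optimal floor, which is strictly larger than (1) whenever $B<\log K$.

**An information inequality.** Our main tool is a weighted and stable form of the following bound. For any laws $P_1,\dots,P_K$ and any probability vector $p$,

$$\sum_i p_iD_{\rm KL}\Big(P_i\,\Big\|\sum_jp_jP_j\Big)\ \ge\ -\log\Big(1-\frac1{\log2}\sum_{i,j}p_ip_j\,{\rm JS}(P_i,P_j)\Big).\tag{2}$$

### Preliminaries

Logarithms are natural, $H$ is Shannon entropy and $h$ is binary entropy. The Jensen–Shannon divergence is

$${\rm JS}(P,P')=\min_Q\tfrac12\big[D_{\rm KL}(P\|Q)+D_{\rm KL}(P'\|Q)\big],$$

with the minimum attained at $Q=(P+P')/2$.

**Tasks and interface.** We condition on the packing, so $\Theta$ is uniform on $\{1,\dots,K\}$ and $I(\Theta;Z)\le B$, where $0\le B\le\log K$. The evaluation input $x$ has a fixed law and is independent of $(\Theta,Z)$. Otherwise it would be a second channel, uncounted by $B$. We identify a predictive kernel with the joint law it induces on inputs and outputs. The ideal law for task $i$ is $P_i$.

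**Loss.** As in the task-confusion lemma of [MMW26], the predictor being scored is a kernel $Q_Z$ determined by $Z$. Any support data on which it depends is therefore part of $Z$. Put

$$R=\mathbb E\,D_{\rm KL}(P_\Theta\|Q_Z).$$

Then $R_{\rm usr}\ge\alpha R$, with equality if tasks outside the packing are solved exactly. All our bounds hold at every sample size.

## 3 Population-Level Expressivity Bounds

The hypothesis of [MMW26] is the following.

**Assumption 1 (Separation relative to the solver class).** For all $i\ne j$ and every predictor $Q$ available to the System, $\frac12[D_{\rm KL}(P_i\|Q)+D_{\rm KL}(P_j\|Q)]\ge\delta$.

This hypothesis can fail when the class is enlarged. A floor that survives arbitrary scaling needs it for every $Q$.

**Assumption 2 (Separation for unrestricted solvers).** For all $i\neq j$, ${\rm JS}(P_i,P_j)\ge\delta$.

Assumption 2 implies Assumption 1. The two coincide whenever the System can output the equal mixture of any two tasks.

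Let $F(K,B,\delta)$ be the infimum of $R$ over all task families satisfying Assumption 2, all interfaces with $I(\Theta;Z)\le B$, and all solvers. Thus $\alpha F$ is the best possible floor. For $0<\delta\le\log2$, define

$$t=\frac{\delta}{\log2},\qquad s=1+(K-1)(1-t),\qquad L=\log\frac Ks,\qquad \bar L=\log K-\ell(s),$$

where $\ell$ interpolates $\log$ linearly between positive integers. The usual interpolation estimate gives $0\le\bar L-L\le 1/(8\lfloor s\rfloor^2)$, and $\bar L=L$ when $s$ is an integer.

**Theorem 1 (Optimal expressivity floor).** *Let $0<\delta<\log 2$, and suppose that*

$$0\le B\le(1-\omega)\log K,\qquad\text{where}\quad \omega=\frac{10^8}{t^4(1-t)^4}\,K^{-t/(2L)}.$$

*Then*

$$L\Big(1-\frac B{\log K}\Big)\ \le\ F(K,B,\delta)\ \le\ \bar L\Big(1-\frac B{\log K}\Big).$$

*In particular, Assumption 2 implies $R_{\rm usr}\ge\alpha L(1-B/\log K)$, and equality is attained whenever $s$ is an integer. In any family attaining equality, the densities of any two tasks agree almost everywhere on the set where both are positive.*

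*Proof sketch.* Given $Z$, the smallest possible risk is the left side of (2) evaluated at the posterior. We compare this with $L/\log K$ times the posterior entropy. The comparison can fail only at posteriors very close to a point mass. We bound the failure by a quantity $\sigma$ that measures how much the task densities differ on their common supports. Diffuse posteriors have a surplus proportional to the same $\sigma$, and the condition on $B$ makes the total surplus exceed the total deficit. The full proof is in Appendix D.1.

> **Interpretation of Theorem 1.** The coefficient $\delta$ in (1) becomes $L$, and the additive $\log2$ disappears. As $K\to\infty$,
> $$\frac L\delta\ \longrightarrow\ \frac{-\log(1-t)}{t\log 2}\ >\ 1.44 .$$
> Under Assumption 2, (1) can never certify more than one bit of risk, while the true floor can be arbitrarily large. Since $L\le-\log(1-t)$, the excluded fraction $\omega$ decays polynomially in $K$ for fixed $\delta$.

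The next result describes the floor outside the range of Theorem 1.

**Theorem 2 (All packing sizes and capacities).** *Let $K\ge2$ and $0<\delta\le\log2$.*

*(a) For every $B\in[0,\log K]$,*

$$L\Big(1-\frac{B+1/e+L/\log K}{\log K}\Big)\ \le\ F(K,B,\delta)\ \le\ \bar L\Big(1-\frac B{\log K}\Big).$$

*(b) $F(K,0,\delta)=\bar L$.*

*(c) For each $\delta<\log 2$ there is $\gamma>0$ such that $F(K,B,\delta)<L(1-B/\log K)$ whenever $K\ge4$ and $0<\log K-B\le K^{-\gamma}$.*

The proof is in Appendix D.2. Part (c) shows that Theorem 1 must exclude a window of polynomial size.

We now return to Assumption 1. Let $F_1(K,B,\delta)$ be the infimum of $R$ over all task families and solver classes satisfying it, and all interfaces with $I(\Theta;Z)\le B$. Write $\phi(\varepsilon)=h(\varepsilon)+\varepsilon\log(K-1)$, which increases from $0$ to $\log K$ on $[0,1-1/K]$.

**Theorem 3 (Optimal floor for restricted solvers).** *Let $K\ge3$, $\delta>0$ and $B_0=(1-2/K)\log(K-1)$. Then*

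$$F_1(K,B,\delta)=\begin{cases}\delta\big(1-B/\log(K-1)\big),&0\le B\le B_0,\\[2pt] 2\delta\,\phi^{-1}(\log K-B),&B_0\le B\le\log K.\end{cases}$$

*The floor $\alpha F_1$ is strictly larger than the right side of (1) for every $B<\log K$.*

*Proof sketch.* The extremal loss vectors are $(\delta,\dots,\delta)$ and the permutations of $(0,2\delta,\dots,2\delta)$. A Gaussian task family realises all of them at once. See Appendix D.3.

> **Interpretation of Theorem 3.** The floor is positive at every capacity below $\log K$, including the last bit, where (1) vanishes. At $B=0$ it equals $\delta$. Hence the larger coefficient in Theorem 1 cannot be obtained from Assumption 1 alone.

## 4 Related Works

**Limits of prompting and Fano-type bounds.** The model and the bound (1) are due to [MMW26]. Nagle et al. [NGB+24] give a rate–distortion formulation of prompt compression for a fixed model. Chen, Guntuboyina and Zhang [CGZ16] and Esposito [Esp26] extend Fano's method to other information measures and risk criteria. Our problem also optimises over the task family, and uses the constraints that Kullback–Leibler loss places on many tasks simultaneously. The curve in Theorem 3 is the distortion–rate function of a uniform source with an erasure option, computed by the classical dual method [Ber71]. Our contribution there is to identify it with the optimal floor.

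**Information bottlenecks.** For a fixed task family, minimising $R$ is an information bottleneck problem [TPB99]. Comparing entropies one posterior at a time goes back to Witsenhausen and Wyner [WW75]. The closest sharp result we know is Theorem 1.1 of Bristiel and Caputo [BC21]. In our language, it says that the erasure interface is optimal for the uniform list family. Theorem 1 proves that this family and interface are jointly optimal among all separated families. For $K=2$, our problem is an instance of the double-sided information bottleneck [DOS22], which Pichler [Pic26] solves in this instance when both channel outputs are binary.

**Pairwise bounds on information.** The cutoff-rate bound [Gal68] has the form (2), with the Bhattacharyya coefficient in place of $1-{\rm JS}/\log2$. By Lemma 1(i), (2) is stronger. Kolchinsky and Tracey [KT17] give bounds of a different form using Chernoff divergences. Dorent, Golland and Wells [DGW25] give the optimal lower bound on Kullback–Leibler divergence in terms of Jensen–Shannon divergence for two laws, which we rederive in proving Lemma 1(iii). The reduction to two-valued extremisers in Lemma 2 is familiar from logarithmic Sobolev inequalities [DS96]. Uniform laws play a similar extremal role in [HT01].

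### Future Work

For $B>0$, three cases remain in which we bound $F$ without determining it exactly: small $K$, the last window below $\log K$, and the gap $\bar L-L$ at non-integer $s$. We have not optimised the constants in $\omega$.

## 5 Conclusion

For large separated task families and unrestricted solvers, the least risk decreases linearly with prompt information over almost the whole capacity range, up to a rounding term. List-valued tasks with an erasure interface achieve it. Its coefficient is the cost of confusing many tasks, which can exceed the pairwise separation by an arbitrarily large factor.

## References

[BC21] A. Bristiel and P. Caputo. Entropy inequalities for random walks and permutations. arXiv:2109.06009, 2021.

[Ber71] T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.

[CGZ16] X. Chen, A. Guntuboyina and Y. Zhang. On Bayes risk lower bounds. *JMLR* 17, 2016.

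[DGW25] R. Dorent, P. Golland and W. Wells III. Connecting Jensen–Shannon and Kullback–Leibler divergences: a new bound for representation learning. arXiv:2510.20644, 2025.

[DOS22] M. Dikshtein, O. Ordentlich and S. Shamai. The double-sided information bottleneck function. *Entropy* 24, 2022.

[DS96] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* 6, 1996.

[Esp26] A. R. Esposito. Minimax quantile bounds via information measures. arXiv:2608.20857, 2026.

[Gal68] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

[HT01] P. Harremoës and F. Topsøe. Inequalities between entropy and index of coincidence derived from information diagrams. *IEEE Trans. Inf. Theory* 47, 2001.

[KT17] A. Kolchinsky and B. D. Tracey. Estimating mixture entropy with pairwise distances. *Entropy* 19, 2017.

[MMW26] D. Mguni, J. Ma and J. Wang. On the limits of prompt-conditioned language models as general-purpose solvers. arXiv:2606.23668, 2026.

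[NGB+24] A. Nagle, A. Girish, M. Bondaschi, M. Gastpar, A. V. Makkuva and H. Kim. Fundamental limits of prompt compression: a rate-distortion framework for black-box language models. arXiv:2407.15504, 2024.

[Pic26] G. Pichler. Three conjectures on binary channels for the doubly symmetric binary source. arXiv:2609.27991, 2026.

[TPB99] N. Tishby, F. Pereira and W. Bialek. The information bottleneck method. *Allerton Conference*, 1999.

[WW75] H. Witsenhausen and A. Wyner. A conditional entropy bound for a pair of discrete random variables. *IEEE Trans. Inf. Theory* 21, 1975.

## Appendix A: Standing Assumptions and Notation

Let $f_i$ be the density of $P_i$ with respect to a common dominating measure, which we omit from integrals. Put

$$a=1-t,\qquad \lambda=\frac L{\log K}\in(0,1],\qquad \rho=\frac t\lambda .$$

Then $e^{-L}=s/K=a+t/K$, so $t/2\le L\le\log(1/a)$. Write $\mathbf e_i$ for the $i$th unit vector.

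For a probability vector $p$, put $P_p=\sum_ip_iP_i$ and

$$I(p)=\sum_ip_iD_{\rm KL}(P_i\|P_p)=\min_Q\sum_ip_iD_{\rm KL}(P_i\|Q),\qquad \Psi(p)=I(p)-\lambda H(p).$$

The function $I$ is concave, being a minimum of linear functions. If $p_Z$ is the posterior of $\Theta$ given $Z$, then

$$R\ \ge\ \mathbb E\,I(p_Z)\ =\ \lambda H(\Theta\mid Z)+\mathbb E\,\Psi(p_Z)\ \ge\ L\Big(1-\frac B{\log K}\Big)+\mathbb E\,\Psi(p_Z).\tag{3}$$

Appendix B needs no separation. Assumption 2 is in force in Appendices C, D.1 and D.2.

## Appendix B: Preliminary Results

For $x,y\ge0$, define

$$M(x,y)=\frac{x+y}{2\log2}\,h\Big(\frac x{x+y}\Big),\qquad M_*(x,y)=\frac{15}{16}M(x,y)+\frac1{16}\cdot\frac{2xy}{x+y},$$

with value $0$ at the origin. Both functions are continuous, symmetric, concave, homogeneous of degree one and nondecreasing in each argument. They vanish when $xy=0$ and equal $x$ when $x=y$. For probability densities $f,g$,

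$$\int M(f,g)=1-\frac{{\rm JS}(f,g)}{\log2}.$$

**Lemma 1 (Comparison of means).**

*(i) $\min(x,y)\le 2xy/(x+y)\le M_*(x,y)\le M(x,y)\le\sqrt{xy}$.*

*(ii) $(M-M_*)(1,r)\ge r(1-r)^2/240$ for $0\le r\le1$.*

*(iii) $\int M(f,g)\ge 2/(1+e^{D_{\rm KL}(f\|g)})$ for probability densities $f,g$.*

*Proof.* The bound $M\le\sqrt{xy}$ is the known inequality $h(w)\le2\log2\,\sqrt{w(1-w)}$; see the first inequality in [BC21, (2.3)].

Next, $h(\frac{1+z}2)/\log2=1-\sum_{k\ge1}c_kz^{2k}$, where $c_k=1/(2k(2k-1)\log2)$ and $\sum_k c_k=1$. Hence

$$\frac{h(\frac{1+z}2)}{\log2}-(1-z^2)=\sum_{k\ge2}c_k(z^2-z^{2k})\ge(1-c_1)z^2(1-z^2).$$

Take $z=(1-r)/(1+r)$ and multiply by $(1+r)/2$. Since $1-c_1>0.278$,

$$M(1,r)-\frac{2r}{1+r}\ge0.278\,\frac{2r(1-r)^2}{(1+r)^3}\ge\frac{r(1-r)^2}{15}.$$

This gives (ii) and the rest of (i).

Finally, $u\mapsto M(1,e^u)$ is convex, because its derivative $e^u\log(1+e^{-u})/(2\log2)$ is increasing. Jensen's inequality under $f$ gives $\int M(f,g)\ge M(1,e^{-D_{\rm KL}(f\|g)})$. Now (iii) follows from (i). ∎

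**Lemma 2 (Entropy from pairwise means).** *For a finite probability vector $q$, let $N(q)=\sum_{i,j}M(q_i,q_j)$ and $N_*(q)=\sum_{i,j}M_*(q_i,q_j)$. Then*

$$H(q)\le\ell(N(q))\qquad\text{and}\qquad H(q)\le\log N_*(q).$$

*Proof.* **Step 1: special vectors.** Both statements are equalities if $q$ is uniform on its support. If $q$ has two atoms, put $x=H(q)/\log2\in[0,1]$. Then $N=1+x$, so $H=\ell(N)$. Also $4q_1q_2\ge x^2$ by Lemma 1(i), so

$$N_*\ge1+\tfrac{15}{16}x+\tfrac1{16}x^2\ge1+x\log2+(1-\log2)x^2\ge2^x.$$

The last inequality follows from the power series of $2^x$.

On $[1,\infty)$, both $\ell$ and $\log$ are infima of affine functions with positive slope. It therefore suffices to prove the following claim. For each $b>0$, a minimiser over the simplex of $\Phi=bN-H$, or of $\Phi=bN_*-H$, is uniform on its support if it has at least three atoms.

**Step 2: the kernel.** Set $\kappa=0$ for $M$ and $\kappa=1/16$ for $M_*$. The derivative of the mean in its first argument is $k(\log(x/y))$, where

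$$k(u)=\frac{1-\kappa}{2\log2}\log(1+e^{-u})+2\kappa w^2,\qquad w=\frac1{1+e^u}.$$

Differentiating twice,

$$k''(u)=\frac{1-\kappa}{2\log2}\,w(1-w)\big[1+c(4w-6w^2)\big],\qquad c=\frac{4\kappa\log2}{1-\kappa}\le\frac15 .$$

The bracket lies in $[3/5,17/15]$, and $w(1-w)$ is even in $u$. Therefore

$$k''(u)>0\qquad\text{and}\qquad 2k''(u)>k''(-u).\tag{4}$$

**Step 3: at most one smaller atom.** Restrict to the support of a minimiser $q$. There $\partial_i\Phi=1+g_q(\log q_i)$, where

$$g_q(u)=u+2b\sum_jk(u-\log q_j).$$

These partial derivatives are all equal, and $g_q$ is strictly convex. Thus $q$ takes at most two positive values. If it takes two, then $g_q'(\log x)<0$ at the smaller value $x$.

Suppose that $q_1=q_2=x$. Along $q^\xi=q+\xi(\mathbf e_1-\mathbf e_2)$,

$$\frac{d}{d\xi}\Phi(q^\xi)=g_{q^\xi}(\log(x+\xi))-g_{q^\xi}(\log(x-\xi)).$$

By continuity of $g'_q(u)$ in $(q,u)$, this is negative for small $\xi>0$, contradicting minimality. So the smaller value occurs only once.

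**Step 4: no smaller atom.** A nonuniform minimiser with at least three atoms must now be proportional to $(1,\dots,1,e^{u_0})$, with $n\ge2$ ones and $u_0<0$. Along the normalised curve $(1,\dots,1,e^u)$, the derivative of $\Phi$ is a positive multiple of

$$r(u)=\partial_{n+1}\Phi-\partial_1\Phi=u+2b\big[nk(u)-(n-1)k(0)-k(-u)\big].$$

By (4), $r$ is strictly convex. Since $r(u_0)=r(0)=0$, it is negative on $(u_0,0)$. This again contradicts minimality. ∎

**Lemma 3 (Weighted information inequality).** *For any probability vector $p$ and any weights $v_i\in(0,1]$,*

$$I(p)\ge\sum_ip_i\log v_i-\log\Big(\sum_ip_i^2v_i+\sum_{i\ne j}p_ip_j\int M_*(f_i,f_j)\Big).$$

*Taking $v_i=1$ and using $M_*\le M$ gives (2).*

*Proof.* Let $n_i>0$, $g_i\ge0$ and $\bar g=\sum_i n_ig_i>0$. Then

$$-\sum_in_ig_i\log\frac{g_i}{\bar g}\ \le\ \bar g\log\frac{\sum_{i,j}n_in_jM_*(g_i,g_j)}{\bar g}.$$

For integer $n_i$, this is Lemma 2 applied to the vector with $n_i$ copies of $g_i/\bar g$. Multiplying all $n_i$ by the same positive constant gives an equivalent inequality. It therefore holds for rational $n_i$, and for real $n_i$ by continuity.

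Apply it pointwise, over indices with $p_i>0$, with $n_i=p_iv_i$ and $g_i=f_i/v_i$. Then $\bar g$ is the density of $P_p$. Integration and Jensen's inequality give

$$-I(p)+\sum_ip_i\log v_i\le\log\sum_{i,j}p_ip_j\int M_*(v_jf_i,v_if_j).$$

The diagonal integrals equal $v_i$. The others are at most $\int M_*(f_i,f_j)$ by monotonicity. ∎

## Appendix C: Additional Results

Define

$$\sigma_{ij}=\int(M-M_*)(f_i,f_j)\in[0,1],\qquad\sigma_i=\frac1K\sum_j\sigma_{ij},\qquad\sigma=\frac1K\sum_i\sigma_i.$$

Then $\sigma_{ii}=0$, and Assumption 2 gives $\int M_*(f_i,f_j)\le a-\sigma_{ij}$ for $i\ne j$.

Let $v(u)=\min(1,e^{-L}/u)$, with $v(0)=1$, and put

$$A(p)=\sum_ip_i\big[p_iv(p_i)+a(1-p_i)\big],\qquad G(p)=\sum_ip_i\log v(p_i)-\log A(p).$$

Since $a\le v\le1$ on $[0,1]$, we have $a\le A(p)\le a+t\sum_i p_i^2\le1$. Lemma 3 therefore yields

$$I(p)\ge G(p)+\sum_{i,j}p_ip_j\sigma_{ij}.\tag{5}$$

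Using $-\log A\ge L+1-e^LA$, we also obtain

$$G(p)-\lambda H(p)\ge-\sum_ip_i\Delta(p_i),\tag{6}$$

where

$$\Delta(u)=-\log v(u)+e^L\big[uv(u)+a(1-u)\big]-1-\lambda\log(Ku)$$

and $u\Delta(u)$ is read as $0$ at $u=0$. Substituting for $v$ and using $ae^L\le1$ gives

$$\Delta(u)=\frac ts(Ku-1)-\lambda\log(Ku)\qquad(u\le e^{-L}),\tag{7}$$

$$\Delta(u)\le(1-\lambda)\log u+1-u\qquad(u\ge e^{-L}).\tag{8}$$

**Lemma 4 (Arbitrary posteriors).** *For every $p$, $\Psi(p)\ge-\lambda(\lambda+1/e)$.*

*Proof.* The right side of (8) is at most $\lambda+(1-\lambda)\log(1-\lambda)\le\lambda^2$. On $[1/K,e^{-L}]$, the function $\Delta$ is convex and vanishes at the left endpoint, so $\Delta\le\lambda^2$ there too. For $u<1/K$, (7) gives $u\Delta(u)\le-\lambda u\log(Ku)\le\lambda/(eK)$. Sum these bounds in (6) and use (5). ∎

For the next two lemmas, assume $0<t<1$ and $\omega\le1$, and put $\Lambda=\log(1/(at))$. Since $\omega=10^8e^{4\Lambda-\rho/2}$,

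$$\rho\ge36+8\Lambda,\qquad\lambda\le\frac1{36},\qquad\log K\ge\frac\rho2\ge18,\qquad s=K^{1-\lambda}\ge e^{\rho/3}\ge15\rho.\tag{9}$$

In particular, $t/s\le\lambda/15$.

**Lemma 5 (Diffuse posteriors).** *If $\max_ip_i\le1/2$, then $G(p)\ge\lambda H(p)$ and $\Psi(p)\ge\lambda\sigma/20$.*

*Proof.* We first show that $\Delta\le-\lambda$ on $[e^2/K,1/2]$.

If $e^{-L}\le u\le1/2$, the right side of (8) is increasing in $u$. Hence $\Delta(u)\le\frac12-(1-\lambda)\log2\le-\lambda$.

On $[e^2/K,\min(e^{-L},1/2)]$, convexity reduces the claim to the endpoints. At the left endpoint, $\Delta=\frac ts(e^2-1)-2\lambda\le-\lambda$. The right endpoint has already been treated unless it is $1/2<e^{-L}$. In that case $L<\log2$, and

$$\frac ts\Big(\frac K2-1\Big)\le\frac{e^L-1}2\le\frac L{2\log2}\le\frac{3L}4 .$$

Thus $\Delta(1/2)\le-L/4+\lambda\log2\le-\lambda$, because $L\ge18\lambda$.

Now set $x_i=Kp_i$. Since $\sum_i(x_i-1)=0$, (6) can be written as

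$$G(p)-\lambda H(p)\ge\frac1K\sum_iS(x_i),\qquad S(x)=-x\Delta(x/K)-\Big(\lambda-\frac ts\Big)(x-1).$$

For $e^2\le x\le K/2$, the bound just proved gives $S(x)\ge0$. For $x\le e^2$, (7) and Taylor's theorem give

$$S(x)=\lambda(x\log x-x+1)-\frac ts(x-1)^2\ge\lambda(x-1)^2\Big[\frac1{2\max(1,x)}-\frac1{15}\Big]\ge0.$$

In particular, $S(x)\ge\lambda/10$ for $x<1/2$. If $\nu$ is the fraction of indices with $x_i<1/2$, it follows that $G(p)-\lambda H(p)\ge\lambda\nu/10$.

Keeping only pairs with $x_i,x_j\ge1/2$ gives $\sum_{i,j}p_ip_j\sigma_{ij}\ge(\sigma-2\nu)/4$. This sum is nonnegative and $\lambda/5\le1$, so (5) yields

$$\Psi(p)\ge\frac{\lambda\nu}{10}+\frac\lambda5\cdot\frac{\sigma-2\nu}4=\frac{\lambda\sigma}{20}.\qquad∎$$

**Lemma 6 (Posteriors with a dominant task).** *If $p_i=1-\varepsilon>1/2$, then*

$$\Psi(p)\ge\lambda\Big(\varepsilon-\frac{\omega\sigma_i}{100}\Big).$$

*Proof.* The case $\varepsilon=0$ is immediate. Otherwise take $i=1$ and write $p=m\mathbf e_1+\varepsilon p'$, where $m=1-\varepsilon$ and $p'_1=0$. Put $\varepsilon_0=(at/10)^2=e^{-2\Lambda}/100$.

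**Case 1: $\varepsilon\ge\varepsilon_0$.** Let $q$ be a probability vector with $q_1=0$ that is either a point mass or has all atoms at most $1/2$. We claim that

$$I(m\mathbf e_1+\varepsilon q)\ge\varepsilon\lambda H(q)+tm\varepsilon/4.\tag{10}$$

For a point mass, (2) gives the stronger bound $2tm\varepsilon$. In the other case, $a\le A(q)\le1-t/2$. Apply Lemma 3 with $v_1=(1+t/2)A(q)\le1$ and $v_j=v(q_j)$ for $j\ne1$. The argument of the logarithm is at most

$$m^2v_1+2m\varepsilon a+\varepsilon^2A(q)\le A(q)(1+m^2t/2).$$

Therefore

$$\begin{aligned}I(m\mathbf e_1+\varepsilon q)-\varepsilon G(q)&\ge m\log(1+t/2)-\log(1+m^2t/2)\\&=m\varepsilon\int_0^{t/2}\frac{1-my}{(1+y)(1+m^2y)}\,dy\\&\ge m\varepsilon\,t\int_0^{1/2}\frac{1-y}{(1+y)^2}\,dy .\end{aligned}$$

The last step uses $m\le1$ and the fact that the final integrand is decreasing. That integral equals $\frac23-\log\frac32>\frac14$. Lemma 5 gives $G(q)\ge\lambda H(q)$, which proves (10).

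Starting from $p'$, repeatedly remove an atom carrying more than half of the remaining mass, until no such atom remains. This writes $p'=\sum_kw_kq^{(k)}$, where the $q^{(k)}$ have disjoint supports and each satisfies (10). The remaining mass at least halves at each step, so the chain rule gives $H(w)\le(1+\frac12+\frac14+\cdots)\log2=\log4$. By concavity of $I$,

$$I(p)\ge\varepsilon\lambda\big(H(p')-\log4\big)+tm\varepsilon/4.$$

Since $H(p)\le\varepsilon\log(e/\varepsilon)+\varepsilon H(p')$, we obtain

$$\Psi(p)\ge\lambda\varepsilon\Big[\frac{\rho(1-\varepsilon)}4-\log\frac{4e}\varepsilon\Big].$$

The bracket is concave in $\varepsilon$. By (9), its value at $1/2$ is at least $4.5-\log(8e)>1$. Its value at $\varepsilon_0$ is at least $(9+2\Lambda)(1-\varepsilon_0)-2\Lambda-7>1$. Hence $\Psi(p)\ge\lambda\varepsilon$.

**Case 2: $\varepsilon<\varepsilon_0$.** Let $f'$ be the density of $P_{p'}$. For $j\ne1$ with $p_j>0$, put $d_j=D_{\rm KL}(P_j\|P_p)$. We bound $d_j$ in two ways.

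First, $M$ is subadditive in each argument, since it is concave and vanishes at zero. Lemma 1(i) and the Cauchy–Schwarz inequality give

$$\int M(f_j,mf_1+\varepsilon f')\le a+\sqrt\varepsilon\le a(1+t/10).$$

Lemma 1(iii), together with $\log(1+0.9t)\ge t\log1.9\ge0.6t$, now yields

$$d_j\ge\log\frac{1+0.9t}{a(1+t/10)}\ge L+\frac t2.\tag{11}$$

Second, let $E=\{f_j>0,\ f_1\le(1-t/2)f_j\}$. Since $M\ge\min$,

$$t\le\int(f_j-f_1)_+\le P_j(E)+t/2,$$

so $P_j(E)\ge t/2$. Lemma 1(ii) gives $\sigma_{1j}\ge t^2P_1(E)/960$, and hence $P_p(E)\le960\sigma_{1j}/t^2+\varepsilon$.

Data processing for the indicator of $E$, with $(1-u)\log(1-u)\ge-u$, gives

$$d_j\ge P_j(E)\log\frac{P_j(E)}{e\,P_p(E)}.$$

As $d_j\ge0$, it follows that $d_j\ge\frac t2\big[\log\frac t{2eP_p(E)}\big]_+$. Thus

$$e^{-2d_j/t}\le\frac6tP_p(E)\le\frac{5760}{t^3}(\sigma_{1j}+\varepsilon).\tag{12}$$

Write $d_j/\lambda=(\rho-2)d_j/t+2d_j/t$. Apply (11) to the first term and (12) to the second. Using $\rho L/t=\log K$ and $L/t\le\log(1/a)/(1-a)\le1+\log(1/a)$, we get

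$$e^{2-d_j/\lambda}\le\frac{5760\,e^5}{Ka^2t^3}\,e^{-\rho/2}(\sigma_{1j}+\varepsilon)\le\frac\omega{100K}(\sigma_{1j}+\varepsilon),$$

where the last step uses $5760e^5<10^6$.

Finally, $u(d+\log u)\ge3u-e^{2-d}$ for all $u>0$ and real $d$. Task $1$ contributes at least $m\log m\ge-\varepsilon$ to $\Psi(p)/\lambda$. Consequently

$$\frac{\Psi(p)}\lambda\ge-\varepsilon+\sum_{j\ne1,\ p_j>0}\big(3p_j-e^{2-d_j/\lambda}\big)\ge2\varepsilon-\frac\omega{100}(\sigma_1+\varepsilon)\ge\varepsilon-\frac{\omega\sigma_1}{100}.\qquad∎$$

## Appendix D: Main Proofs

### D.1 Proof of Theorem 1

**Lower bound.** The hypothesis on $B$ implies $\omega\le1$, so Lemmas 5 and 6 apply. Let $P_e=\mathbb E[1-\max_ip_Z(i)]$ be the Bayes error of task identification.

We first show that $P_e>2\omega/5$. Fano's inequality gives

$$\omega\log K\le H(\Theta\mid Z)\le P_e\log(eK/P_e).$$

The right side is increasing in $P_e$. Also $\omega\ge10^8/K$ by (9). If $P_e\le2\omega/5$, the right side would therefore be at most $\frac45\omega\log K$, a contradiction.

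Since $\sigma\le1$, Lemmas 5 and 6 together show that every $p$ satisfies

$$\frac{\Psi(p)}\lambda\ge\frac\sigma{20}\big(1-\max_ip_i\big)-\frac\omega{100}\sum_i\sigma_i\mathbf 1\{p_i>1/2\}.$$

As $\mathbb E\,p_Z(i)=1/K$, Markov's inequality gives $\mathbb P(p_Z(i)>1/2)\le2/K$. Hence

$$\mathbb E\,\Psi(p_Z)\ge\frac{\lambda\sigma}{20}\Big(P_e-\frac{2\omega}5\Big)\ge0.$$

The lower bound follows from (3). Equality forces $\sigma=0$. By Lemma 1(ii), this means $f_i=f_j$ almost everywhere on $\{f_if_j>0\}$.

**Upper bound.** This construction works for all $K\ge2$, $0<\delta\le\log2$ and $B\in[0,\log K]$. Draw $n\in\{\lfloor s\rfloor,\lceil s\rceil\}$ with mean $s$. Under task $i$, output a uniformly random $n$-element subset of $\{1,\dots,K\}$ containing $i$.

The laws $P_i$ and $P_j$ agree on subsets containing both $i$ and $j$. On every other subset, at least one of them vanishes. Thus $\int M(f_i,f_j)=(s-1)/(K-1)=1-t$, so ${\rm JS}(P_i,P_j)=\delta$. For the uniform mixture $\bar P$,

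$$D_{\rm KL}(P_i\|\bar P)=\mathbb E\log(K/n)=\bar L.$$

Let $Z$ reveal $\Theta$ with probability $B/\log K$, independently of the task, and be an erasure otherwise. Predict $P_\Theta$ when the task is revealed and $\bar P$ on an erasure. Then $I(\Theta;Z)=B$ and $R=\bar L(1-B/\log K)$. ∎

### D.2 Proof of Theorem 2

(a) The lower bound follows from (3) and Lemma 4. The upper bound is the construction in D.1.

(b) If $B=0$, then $p_Z$ is uniform almost surely. Hence $R\ge\log K-\mathbb E\,H(q_W)$, where $q_W$ is the posterior of $\Theta$ given one sample $W\sim P_\Theta$. By homogeneity,

$$\mathbb E\,N(q_W)=\frac1K\sum_{i,j}\int M(f_i,f_j)\le s.$$

The function $\ell$ is concave and increasing, so Lemma 2 and Jensen's inequality give $\mathbb E\,H(q_W)\le\ell(s)$. Thus $R\ge\bar L$, which matches (a).

(c) Choose $c>0$ so that the laws $P_i=\mathcal N(c\,\mathbf e_i,\mathrm{Id})$ on $\mathbb R^K$ have pairwise Jensen–Shannon divergence $\delta$. This $c$ depends only on $\delta$, and the pairwise Kullback–Leibler divergences equal $c^2$. Put $\gamma=3c^2/t$.

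Use the $K$-ary symmetric channel with error probability $\varepsilon=\phi^{-1}(\log K-B)>0$, and predict $P_Z$. Then $I(\Theta;Z)=B$ and $R=c^2\varepsilon$. For $K\ge4$ we have $\varepsilon\le\phi(\varepsilon)\le K^{-\gamma}$, so $\phi(\varepsilon)\ge\varepsilon\log(1/\varepsilon)\ge\gamma\varepsilon\log K$. Therefore

$$L\Big(1-\frac B{\log K}\Big)=\frac{L\,\phi(\varepsilon)}{\log K}\ge\frac{\gamma t\varepsilon}2>R.\qquad∎$$

### D.3 Proof of Theorem 3

**Lower bound.** Fix $0<x\le1/(K-1)$ and an available predictor $Q$. Put $d_i=D_{\rm KL}(P_i\|Q)$ and $u=\min(1,\min_id_i/\delta)$. By Assumption 1,

$$\sum_ix^{d_i/\delta}\le x^u+(K-1)x^{2-u}\le1+(K-1)x^2.$$

For the second inequality, the middle expression is convex in $u\in[0,1]$. Its value at $0$ minus its value at $1$ is $(1-x)(1-(K-1)x)\ge0$.

Apply Gibbs' inequality $H(p)\le\sum_i p_iy_i+\log\sum_i e^{-y_i}$ to $p=p_Z$, with $Q=Q_Z$ and $y_i=(d_i/\delta)\log(1/x)$. Averaging over $Z$ gives

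$$\log K-B\le\frac R\delta\log\frac1x+\log\big(1+(K-1)x^2\big).$$

The choice $x=1/(K-1)$ gives $R\ge\delta(1-B/\log(K-1))$ for every $B$.

For $B_0\le B<\log K$, put $\varepsilon=\phi^{-1}(\log K-B)$. Since $\phi(1/K)=\log K-B_0$, we have $\varepsilon\le1/K$. We may therefore take $x^2=\varepsilon/((K-1)(1-\varepsilon))$. Then

$$\phi(\varepsilon)-\log\big(1+(K-1)x^2\big)=2\varepsilon\log(1/x),$$

which gives $R\ge2\delta\varepsilon$. The lower bound at $B=\log K$ is trivial.

**Attainment.** Take $P_i=\mathcal N(\sqrt{2\delta}\,\mathbf e_i,\mathrm{Id})$, and let the available predictors be $P_1,\dots,P_K$ and $Q_0=\mathcal N(0,\mathrm{Id})$. Then $D_{\rm KL}(P_i\|P_j)=2\delta$ for $i\ne j$, and $D_{\rm KL}(P_i\|Q_0)=\delta$. So Assumption 1 holds.

For $B\ge B_0$, use the symmetric channel with error probability $\varepsilon=\phi^{-1}(\log K-B)$ and predict $P_Z$. The risk is $2\delta\varepsilon$. For $B\le B_0$, use that scheme with $\varepsilon=1/K$ with probability $B/B_0$. Otherwise erase and predict $Q_0$. The information is $B$, and the risk is $\delta(1-B/\log(K-1))$.

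**Comparison with (1).** The value $F_1$ is positive for $B<\log K$. If the right side of (1) is also positive, then $B<\log(K/2)\le\log(K-1)$. In that case

$$\frac B{\log(K-1)}-\frac B{\log K}\le\frac{\log(K/(K-1))}{\log K}<\frac{\log2}{\log K},$$

so $F_1\ge\delta(1-B/\log(K-1))>\delta(1-(B+\log2)/\log K)$. ∎
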